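# Optimal-order anisotropic diffusion on sub-manifolds with application to nonlinear ICA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the isotropic diffusion kernel of hidden parameters can be computed from nonlinear observations when local covariances are known only at $m$ reference points. The kernel $A^TA$ of Kushnir, Haddad and Coifman is accurate to second order: its error at bandwidth $\varepsilon$ is $O(\varepsilon)$, however large $m$ is. For a mixing map of smoothness $r\ge2$ on a convex domain of dimension $d\ge2$, we construct kernels of the same form with error $O(\ell^{r-1})$ for every reference set of fill distance $\ell$, and $O(\varepsilon^{-1/2}(\log m/m)^{r/d})$ for a random reference set. Both bounds are optimal, including the logarithm, and they carry over to the spectrum of the graph Laplacian. The proof shows that covariances at random points determine the parameters, up to a rigid motion, at the best rate available when the true parameters of those points are given.

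## 1. Introduction

High dimensional measurements are often governed by a few physical parameters, so that $y=f(x)$ with $x\in\mathbb R^d$, $y\in\mathbb R^D$ and $f$ unknown. Nonlinear independent component analysis (ICA) asks for $x$. Singer and Coifman [2] studied parameters that follow independent Itô processes with unit noise. The short-time covariance of the observations is then $JJ^T$, where $J$ is the Jacobian of $f$. From two such covariances they computed $|x-x'|^2$ up to $O(|x-x'|^4)$, and hence a diffusion kernel whose eigenfunctions re-parameterize the data.

Kushnir, Haddad and Coifman [1] treated the case where covariances are available only at $m$ reference points. They form an affinity matrix $A$ between the observations and the reference points. Their main result [1, Theorem 3.2 and Eq. (9)] is that $A^TA$ agrees to second order with the Gaussian kernel of the hidden parameters, up to a density factor. For points at distance of order $\sqrt\varepsilon$ the error is $O(\varepsilon)$. The product form allows the eigenvectors to be extended to new observations.

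Later analyses of covariance-based distances have the same order. Malik, Shen, Wu and Wu [3] established it on curved manifolds, with a higher-order estimator for undistorted observations. Wang, Li and Moosmüller [4] obtained it for distribution-valued data. Berry and Sauer [5] identified the limits of general local kernels, and Shen and Wu [6] proved spectral convergence for reference kernels built from ambient distances. The methods of [7,8] fit global coordinates to the covariances with neural networks and assess their accuracy experimentally. Buchholz and Schölkopf [9] used geometric rigidity to prove approximate identifiability of nearly isometric mixing. To our knowledge, the best accuracy attainable from $m$ covariances has not been determined.

In this paper we determine it. Let $f$ have Hölder smoothness $r\ge2$, and put
$$h=(\log m/m)^{1/d}.$$
We keep the product form and use the same information as [1], but change the affinity. For any reference set of fill distance $\ell$, the error becomes $O(\ell^{r-1})$ at every bandwidth. For $\varepsilon\ge\ell^2$ this is an approximation of order at least $r-1$ in place of order two. For an i.i.d. reference set, whose fill distance is of order $h$, the error improves further to $O(h^r/\sqrt\varepsilon)$.

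We prove matching lower bounds. In particular, random reference points are better than a grid at large bandwidths. We also show that the affinity must be changed, because no formula that uses only two covariances at a time can pass second order.

The construction has two steps. The first finds a smooth map that whitens the covariances, which is the criterion of [8]. We analyze it with the rigidity theorem of [10,11] and local polynomial approximation as in [12,13]. The second step removes the leading error with fresh reference points. It combines an integral representation of Reshetnyak's type [14] with the classical device of applying Monte Carlo integration to a residual, which Heinrich [15] used for weakly singular operators. Here the equation is nonlinear, and the manifold and sampling density are unknown. The resulting coordinates have uniform error $O(h^r)$. This is the optimal rate for recovering a function from its *values* at random points [16], although no value of $f^{-1}$ is observed.

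Section 2 describes the model. Section 3 constructs the kernels and states the upper and lower bounds. Section 4 treats the spectrum, the independent components and the computation. The longer proofs are in the appendices.

## 2. Observations and reference kernels

In this section we fix the model and the kernel to be approximated.

**Notation.** We write $|\cdot|$ for Euclidean and operator norms, $B(x,t)$ for a closed ball, and $\nabla F$ for a Jacobian matrix. The symmetric and skew parts of a matrix are denoted by sym and skew. For $s>0$ and $k=\lceil s\rceil-1$, the norm $\|F\|_s$ is the sum of the sup norms of the derivatives of order at most $k$ and the $(s-k)$-Hölder seminorm of the $k$-th derivative.

**The model.** Let $2\le d\le D$, $r\ge2$ and $K\ge1$ be known. The unknown parameter domain $X\subset\mathbb R^d$ is compact and convex, with diameter at most $K$. It carries an unknown $K$-Lipschitz probability density $p$ with $1/K\le p\le K$. The unknown map $f:\mathbb R^d\to\mathbb R^D$, with $J=\nabla f$, satisfies
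$$\|J\|_{r-1}\le K,\qquad |f(x)-f(x')|\ge|x-x'|/K\quad(x,x'\in X).\tag{1}$$
Put $Y=f(X)$ and $g=f^{-1}:Y\to X$. For hidden points $\bar x_1,\dots,\bar x_m\in X$ we observe
$$\bar y_j=f(\bar x_j),\qquad \Sigma_j=J(\bar x_j)J(\bar x_j)^T.$$
Their *fill distance* is $\max_{x\in X}\min_j|x-\bar x_j|$. The reference set is *random* if the $\bar x_j$ are independent with density $p$.

Let $\mu$ be the mean of $p$ and $\rho=1/(16K^d)$. A slab of width $1/(2K^d)$ has mass at most $1/2$. Hence $\mu$ is at distance at least $1/(4K^d)$ from every supporting hyperplane of $X$, and
$$B(\mu,4\rho)\subset X.\tag{2}$$

**The kernels.** Given a measure $\nu$ on $Y$, a bandwidth $\varepsilon\in(0,1]$ and a map $\Psi:Y\to\mathbb R^d$, define
$$A(y,j)=e^{-|\Psi(y)-\Psi(\bar y_j)|^2/\varepsilon},\qquad W_{ij}=\int A(y,i)A(y,j)\,d\nu(y).\tag{3}$$
If $\nu$ is the empirical measure of $N$ observations, then $W=A^TA/N$. The parallelogram law splits $W_{ij}$ into a Gaussian factor and a density factor:
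$$W_{ij}=k_{ij}\int e^{-\frac2\varepsilon\left|\Psi(y)-\frac{\Psi(\bar y_i)+\Psi(\bar y_j)}2\right|^2}d\nu(y),\qquad k_{ij}=e^{-|\Psi(\bar y_i)-\Psi(\bar y_j)|^2/2\varepsilon}.$$
A superscript $0$ refers to $\Psi=g$. Thus $W^0$ is the kernel one would build from the true parameters, and $k^0_{ij}=e^{-|\bar x_i-\bar x_j|^2/2\varepsilon}$. The affinity of [1] replaces $g(y)-g(\bar y_j)$ by its linearization at $\bar y_j$.

We call $\nu$ *regular at scale $\varepsilon$* if, for a fixed constant $K_1$,
$$K_1^{-1}\varepsilon^{d/2}\le\nu\big(f(X\cap B(x,\sqrt\varepsilon))\big)\le K_1\varepsilon^{d/2}\qquad(x\in X).$$
Surface measure on $Y$ and the law of the observations are regular at all scales. By Chernoff's bound, so is the empirical measure of $N\ge m$ independent observations, with high probability, when $\varepsilon/h^2$ exceeds a large constant.

Constants $c,C,C_0$ may depend on $d,D,r,K,K_1,X$ and on the number $L$ introduced below. They do not depend on $f$, $p$, $\varepsilon$ or the reference set.

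## 3. Anisotropic diffusion of optimal order

In this section we construct two choices of $\Psi$, one for arbitrary reference sets and one for random ones. We then bound the errors of their kernels.

### 3.1. Approximating the parameters by whitening

For $G:\mathbb R^D\to\mathbb R^d$, the residuals
$$E_j=\nabla G(\bar y_j)\,\Sigma_j\,\nabla G(\bar y_j)^T-I\tag{4}$$
are computable from the data. We call $G$ a *whitening map with tolerance $\tau$* on a set of reference points if $\|G\|_r\le L$ and $|E_j|\le\tau$ at those points. The next lemma shows that whitening maps exist for any fixed $L\ge L_0$.

**Lemma 3.1.** *There is $G_0:\mathbb R^D\to\mathbb R^d$ with $\|G_0\|_r\le L_0(d,D,r,K)$ and $G_0(f(x))=x-\mu$ on $X$. All its residuals vanish.*

Write $u=G\circ f$ and $E=\nabla u\nabla u^T-I$, so that $E(\bar x_j)=E_j$. Rigid motions below may include reflections.

**Lemma 3.2.** *Let $G$ be a whitening map with tolerance $\tau$ on a set of fill distance at most $\ell$, and suppose $\eta=\ell^{r-1}+\tau\le c$. There is a rigid motion $T$ such that $v=u-T$ satisfies, on $X$,*
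$$\|E\|_{L^\infty}+\|v\|_{L^\infty}+\|\nabla v\|_{L^{4d}}\le C\eta,\qquad\|\nabla v\|_{L^\infty}\le C\eta^{4/5}.\tag{5}$$
*Moreover,*
$$\big|\,|u(x)-u(x')|-|x-x'|\,\big|\le C\eta\,|x-x'|\qquad(x,x'\in X).\tag{6}$$

Both lemmas are proved in Appendix A.

### 3.2. A correction from random reference points

To first order, $E/2$ is the symmetric gradient of the error of $G$. We therefore need a formula that recovers a vector field from its symmetric gradient. Fix a smooth probability density supported in $B(0,\rho)$, and let $\psi$ be its translate to a center $z_0$. For a symmetric matrix $M$ and $z\ne\zeta$, put
$$\Gamma(z,\zeta)[M]=(z-\zeta)^TM(z-\zeta)\int_1^\infty s^d\,\nabla\psi(z+s(\zeta-z))\,ds-\psi(\zeta)M(z-\zeta),\tag{7}$$
where $\nabla\psi$ is read as a column vector. The following is a representation of the type given in [14].

**Lemma 3.3.** *Let $Z\subset\mathbb R^d$ be compact and star-shaped with respect to every point of $B(z_0,2\rho)$. Let $w:Z\to\mathbb R^d$ be Lipschitz, and $C^1$ in the interior. Then for some $a\in\mathbb R^d$ and all $z\in Z$,*
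$$w(z)=a+\Omega z+\int_Z\Gamma(z,\zeta)[\operatorname{sym}\nabla w(\zeta)]\,d\zeta,\qquad\Omega=\int\psi\operatorname{skew}\nabla w.$$

Split a random reference set into $I_1=\{j\le m/2\}$ and its complement $I_2$. Let $G$ be any whitening map on $I_1$ with tolerance $\tau=m^{-(r-1)/d}$, chosen measurably from the data in $I_1$. Put $z_j=G(\bar y_j)$, and let $z_0$ be the mean of the $z_j$ over $I_1$.

Partition $\mathbb R^d$ into cubes of side $H=(96K)^{1/d}h$. Let $n_Q$ count the $j\in I_2$ with $z_j\in Q$, and give each of them the weight $\alpha_j=H^d/n_Q$. With $\kappa=2K\sqrt d/\rho$, remove the singularity of $\Gamma$ by setting
$$\Gamma_H(z,\zeta)=\min\Big\{1,\Big(\frac{|z-\zeta|}{\kappa H}-1\Big)_+\Big\}\,\Gamma(z,\zeta).$$
The corrected coordinates are
$$\hat g(y)=G(y)-\frac12\sum_{j\in I_2}\alpha_j\,\Gamma_H(G(y),z_j)[E_j].\tag{8}$$
This formula applies to any new observation $y$ and needs no covariance at $y$.

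**Theorem 3.4.** *For a random reference set with $m\ge C$, with probability at least $1-1/m$ there is a rigid motion $T$ such that*
$$\sup_{x\in X}|\hat g(f(x))-Tx|\le Ch^r.$$

Lemma 3.3 and Theorem 3.4 are proved in Appendix B.

### 3.3. The diffusion kernel

Our main result is the following.

**Theorem 3.5.** *In each of the two cases below, for every $\nu$ that is regular at scale $\varepsilon$ and all $i,j$,*
$$\varepsilon^{-d/2}|W_{ij}-W^0_{ij}|+|k_{ij}-k^0_{ij}|\le C\theta\,e^{-|\bar x_i-\bar x_j|^2/4\varepsilon}.\tag{9}$$

*(a) The reference set has fill distance at most $\ell\le c$, and $\Psi$ is a whitening map on it with tolerance $\ell^{r-1}$. Then (9) holds for all $\varepsilon\in(0,1]$ with*
$$\theta=\ell^{r-1}.$$

*(b) The reference set is random, $m\ge C$ and $\Psi=\hat g$. Then, with probability at least $1-1/m$, (9) holds simultaneously for all $\varepsilon\in[h^2,1]$ with*
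$$\theta=\varepsilon^{-1/2}(\log m/m)^{r/d}.$$

**Proof.** For $y=f(x)$, write $A^0(y,i)A^0(y,j)=e^{-S}$ and $A(y,i)A(y,j)=e^{-\hat S}$. By (6) or Theorem 3.4, replacing $g$ by $\Psi$ changes any distance $t\sqrt\varepsilon$ by at most $C\theta(1+t)\sqrt\varepsilon$. In both cases $\theta$ is small. Hence $|\hat S-S|\le C\theta(1+S)$, and
$$|e^{-\hat S}-e^{-S}|\le C\theta(1+S)e^{-S+C\theta(1+S)}\le C\theta e^{-S/2}.$$
Now
$$\frac S2=\frac{|\bar x_i-\bar x_j|^2}{4\varepsilon}+\frac1\varepsilon\Big|x-\frac{\bar x_i+\bar x_j}2\Big|^2.$$
Integrating over $y$ and using regularity gives the bound for $W$. The same estimate with $S=|\bar x_i-\bar x_j|^2/2\varepsilon$ gives the bound for $k$. □

The theorem covers all pairs, including pairs near the boundary and distant pairs. For distant pairs on a curved sub-manifold, formulas based on pseudo-inverses of the covariances can fail altogether [3].

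### 3.4. Optimality

The lower bounds already hold for $X=[0,1]^d$ and $Y=[0,1]^d\times\{0\}$, with $\nu$ the Lebesgue measure on $Y$. The estimator may know $X$, $Y$ and $\nu$. We identify $Y$ with the cube, assume $K\ge d$, and call $f$ *admissible* if it satisfies (1) and maps $X$ onto $Y$.

**Theorem 3.6.**

*(a) Let the $\bar y_j$ have mutual distances at least $\ell$, where $\ell\le1/8$. Let $\bar y_i,\bar y_j\in[1/4,3/4]^d$ be at distance between $\sqrt\varepsilon/2$ and $2\sqrt\varepsilon$. Every estimate of $k^0_{ij}$ has error at least $c\ell^{r-1}$ for some admissible $f$.*

*(b) Let the reference set be random, with $p=1$, $m\ge C$ and $C_0h^2\le\varepsilon\le c$. For every estimator $\hat W$ there is an admissible volume-preserving $f$ such that, with probability at least $1/3$,*
$$\max_{i,j}\varepsilon^{-d/2}|\hat W_{ij}-W^0_{ij}|\ge ch^r/\sqrt\varepsilon.$$
*The bound $ch^r/\sqrt\varepsilon$ also holds for estimators of $k^0$. In the same sense, every estimator of $g$ has uniform error at least $ch^r$ modulo rigid motions, even if it is given all the $\bar x_j$.*

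*(c) Let $\varepsilon\le1/64$. Every rule that computes $k^0_{ij}$ from $(\bar y_i,\Sigma_i,\bar y_j,\Sigma_j)$ alone has error at least $c\varepsilon$ for some pair of points and some admissible $f$, whatever the value of $r$.*

The proof is in Appendix C.

Part (a), applied to a grid, shows that Theorem 3.5(a) is sharp. Part (b) shows that Theorems 3.4 and 3.5(b) are sharp. In (b) the law of the observations does not depend on $f$, so further observations without covariances cannot help. Part (c) applies to the two-point formulas of [1,2].

## 4. Spectral ICA and its extension

In this section we pass from the kernel to its eigenvectors and to the sources, and we describe the computation. The matrix $A$ in (3) can be evaluated at any observation, so the singular vector extension of [1, Section 4] remains available.

### 4.1. The graph Laplacian

We normalize as in [1]. Put $\omega_i=\sum_jW_{ij}$, $\tilde W_{ij}=W_{ij}/\sqrt{\omega_i\omega_j}$ and $\Delta=\operatorname{diag}(\tilde W\mathbf 1)$. Let $(\lambda_k,\varphi_k)$, $0\le k<m$, be the eigenpairs of $I-\Delta^{-1}\tilde W$ in increasing order.

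**Corollary 4.1.** *In either case of Theorem 3.5, suppose that the empirical measure of the reference set is also regular at scale $\varepsilon$. Then*
$$|\lambda_k-\lambda_k^0|\le C\theta\lambda_k^0\qquad\text{for every }k.$$
*For $k\ge1$, the sine of the angle between $\varphi_k$ and $\varphi_k^0$ in the $\Delta^0$ inner product is at most $C\theta/\gamma_k$, where $\gamma_k=\min_{l\ne k}|\lambda_l^0-\lambda_k|/(\lambda_l^0+\lambda_k)$.*

The proof is in Appendix D. The corollary bounds the error caused by the unknown mixing. The discretization error of the graph Laplacian on the true parameters is a separate matter.

### 4.2. Recovering the sources

The eigenfunctions in [1,2] are monotone functions of the sources. Formula (8) gives the sources themselves.

**Corollary 4.2.** *Suppose the coordinates of $x\sim p$ are independent, and their variances differ pairwise by at least $\gamma\in(0,1]$. Apply $\hat g$ to $N$ independent observations, subtract the sample mean, and rotate to the sample principal axes. With probability at least $1-1/m-1/N$, the resulting map equals $g-\mu$, up to order and signs, with uniform error on $Y$ at most $C\gamma^{-1}(h^r+\sqrt{\log N/N})$.*

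**Proof.** Let $\delta=h^r+\sqrt{\log N/N}$, and write $Tx=Rx+b$ in Theorem 3.4. By Hoeffding's inequality, the sample mean and covariance are within $C\delta$ of $T\mu$ and $R\operatorname{Cov}(x)R^T$. The matrix $\operatorname{Cov}(x)$ is diagonal with gaps at least $\gamma$. By the Davis–Kahan inequality, the principal axes are within $C\delta/\gamma$ of the columns of $R$, up to order and signs. □

### 4.3. Inexact covariances

Theorems 3.4 and 3.5(b) remain true if each $\Sigma_j$ is known only within $h^r$. Indeed, $L^2h^r\le\tau$ for large $m$. So $G_0$ still passes the whitening test, and every map that passes it has true residuals at most $2\tau$, which affects only constants. The sum in (8) changes by at most $Ch^r$, because each cube has total weight at most $H^d$ and $|\Gamma_H(z,\zeta)|\le C(|z-\zeta|+h)^{1-d}$ by (B.1).

### 4.4. The algorithm

The whitening constraints are quadratic, but they can be solved through linear ones.

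**Proposition 4.3.** *For a suitable $L=L(d,D,r,K)$, given exact covariances and a bound $\ell\le c$ on the fill distance, a whitening map with tolerance $C\ell^{3(r-1)/2}$ can be found by solving $O(\log\log(1/\ell))$ linear programs and applying Whitney's extension formula. Each program has $O(m)$ unknowns and $O(m^2)$ constraints.*

The proof is in Appendix E. This tolerance suffices in both cases of Theorem 3.5, since $I_1$ has fill distance $O(h)$ in case (b).

**Algorithm 1** (random reference set)

*Training.*

1. Find a whitening map $G$ on the first half of the reference set.
2. Compute $z_j$, $E_j$ and $\alpha_j$ on the second half. These define $\hat g$ by (8).
3. Form $W$ by (3) and compute the eigenvectors of Section 4.1, or compute the principal axes of Section 4.2.

*New observations.*

1. Evaluate $\hat g(y)$.
2. Use the affinities $A(y,j)$ to extend the eigenvectors, or project on the principal axes.

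## 5. Conclusion

Second-order accuracy is the limit of formulas that use two covariances at a time. When all reference covariances are used together, the optimal kernel error is $\ell^{r-1}$ on evenly spaced sets and $\varepsilon^{-1/2}(\log m/m)^{r/d}$ on random sets. Both are attained by extendable kernels of the form $A^TA$.

Our results assume a convex parameter domain and known $r$ and $K$, and the constants depend on the ambient dimension. The initialization in Proposition 4.3 uses a number of trials that is independent of $m$ but very large. We have not tested the method numerically.

## Appendix A. Proofs of Lemmas 3.1 and 3.2

**Proof of Lemma 3.1.** Fix $x_0\in X$. By (1), first at interior points and then by continuity, the pseudo-inverse $J_0^+$ of $J(x_0)$ is a left inverse of norm at most $K$. The map $\pi(x)=J_0^+(f(x)-f(x_0))$ therefore satisfies $|\nabla\pi-I|\le1/2$ on $B(x_0,a)$ for some $a=a(d,D,r,K)>0$. It is injective there, and the inverse function theorem gives an inverse on $B(0,a/2)$ with $\|\pi^{-1}-x_0\|_r$ bounded.

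On $B(f(x_0),a/2K)$ define $g_{x_0}(y)=\pi^{-1}(J_0^+(y-f(x_0)))$. If $y=f(x)$ lies in this ball and $x\in X$, then $|x-x_0|\le a/2$ by (1), so $g_{x_0}(y)=x$. Cover $Y$ by a bounded number of the concentric balls of half the radius. Glue the maps $g_{x_0}-\mu$ with smooth cutoffs that sum to one on $Y$. This gives $G_0$, with a bound that depends only on $d,D,r,K$. Differentiation gives $\nabla G_0(f(x))J(x)=I$ on $X$, so the residuals vanish. □

**A local bound for $E$.** The chain rule gives $\|\nabla u\|_{r-1}+\|E\|_{r-1}\le C$. Choose points $a_1,\dots,a_n$ in the open unit ball that are unisolvent for polynomials of degree less than $r-1$. By continuity there is $\beta>0$ such that the balls $B(a_l,\beta)$ lie in the unit ball and any choice of one point from each is unisolvent, with Lagrange polynomials bounded by $C$ on $B(0,K/\rho)$.

For $x\in X$ and $0<t\le1$, consider the balls
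$$B\big(x+t(\mu-x)+t\rho a_l,\ t\rho\beta\big),\qquad l=1,\dots,n.$$
By (2) and convexity they lie in $X\cap B(x,Kt)$. Call $t$ *good at $x$* if each of them contains a point $\bar x_j$ from the set being whitened. At these points the Taylor polynomial of $E$ at $x$ is bounded by $C(t^{r-1}+\tau)$. Evaluating that polynomial at $x$ by Lagrange interpolation gives
$$|E(x)|\le C(t^{r-1}+\tau)\qquad\text{if $t$ is good at $x$.}\tag{A.1}$$

**Proof of Lemma 3.2.** The value $t=\ell/(\rho\beta)$ is good everywhere, so $|E|\le C\eta$ on $X$. Hence $\det\nabla u$ has constant sign, and after a reflection $\operatorname{dist}(\nabla u,SO(d))\le C\eta$.

We use the geometric rigidity theorem ([10, Theorem 3.1] for $q=2$, and [11, Section 2.4] for general $q$). If $U\subset\mathbb R^d$ is a bounded Lipschitz domain, $1<q<\infty$ and $u\in W^{1,q}(U,\mathbb R^d)$, then some $R\in SO(d)$ satisfies
$$\|\nabla u-R\|_{L^q}\le C(U,q)\,\|\operatorname{dist}(\nabla u,SO(d))\|_{L^q}.$$
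Take $U=\operatorname{int}X$ and $q=4d$. Together with Morrey's inequality, this gives the first bound in (5).

Let $\sigma=\|\nabla v\|_{L^\infty}\le C$. Since $\nabla v$ is Lipschitz, $|\nabla v|\ge\sigma/2$ on a subset of $X$ of volume at least $c\sigma^d$. So $\sigma^{5d}\le C\eta^{4d}$, which completes (5).

A rigid change of the parameter coordinates does not affect the data, so we may take $T$ to be the identity. Then
$$2\operatorname{sym}\nabla v=E-\nabla v\nabla v^T=O(\eta).\tag{A.2}$$
Integration along the segment from $x'$ to $x$ gives $\langle u(x)-u(x'),x-x'\rangle\ge(1-C\eta)|x-x'|^2$. This is the lower bound in (6). The upper bound follows from $|\nabla u|^2\le1+|E|$. □

## Appendix B. Proofs of Lemma 3.3 and Theorem 3.4

For $z\in B(z_0,2K)$, the integrand in (7) vanishes unless $s|z-\zeta|\le C$. Hence, as operators acting on $M$,
$$|\Gamma(z,\zeta)|\le C|z-\zeta|^{1-d},\qquad|\nabla_z\Gamma(z,\zeta)|\le C|z-\zeta|^{-d}.\tag{B.1}$$

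**Proof of Lemma 3.3.** Write $e=\operatorname{sym}\nabla w$. For $b\in B(z_0,\rho)$, the segment from $z$ to $b$ lies in the interior of $Z$, except possibly for $z$. Therefore
$$\langle w(z)-w(b),z-b\rangle=\int_0^1(z-b)^Te(z+t(b-z))(z-b)\,dt.$$
Multiply by $\nabla\psi(b)$ and integrate over $b$. Integration by parts turns the left side into
$$w(z)-\int\psi w+\int\psi(b)\nabla w(b)^T(z-b)\,db.$$
On the right side substitute $\zeta=z+t(b-z)$ and $s=1/t$. This gives the integral over $\zeta$ of the first term of (7), with $M=e(\zeta)$. Finally, insert $\nabla w^T=e-\operatorname{skew}\nabla w$ and solve for $w(z)$. □

**Proof of Theorem 3.4.** Put $\eta=h^{r-1}$. Since $r\ge2$, we have $\eta^2\le h^r$.

*Step 1: the residual of $G$.* We claim that, outside an event of probability $O(m^{-2})$, the first half has fill distance at most $Ch$ and
$$\sup_{x\in X}\int_X\frac{|E(x')|^2}{(|x-x'|+h)^{2d-2}}\,dx'\le Ch^{2r-d}.\tag{B.2}$$

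Couple the first half with a Poisson process of intensity $mp/4$, so that it contains the process except with probability $e^{-cm}$. In this step, define good values of $t$ using only the Poisson points. Then
$$\mathbb P(t\text{ is not good at }x)\le Ce^{-cmt^d}.\tag{B.3}$$
A union bound over grid cubes gives a constant $\Lambda$ such that, with probability at least $1-m^{-2}$, every ball of radius $\Lambda\rho\beta h$ in $X$ contains a Poisson point. Then $\Lambda h$ is good everywhere. So the fill distance is at most $Ch$, and $|E|\le C\eta$ by (A.1). For $d\ge3$ this implies (B.2) by integration.

For $d=2$ that argument would lose a logarithm, so we use the fact that most gaps are smaller than $h$. Let $t(x)$ be the smallest good value of the form $2^km^{-1/2}\le\Lambda h$ with $k\ge0$. If there is none, let $t(x)=\Lambda h$. Put $V(x)=mt(x)^2$. By (B.3), $\mathbb P(V(x)>4^k)\le Ce^{-c4^k}$, so $\mathbb Ee^{c_1V(x)}\le C$ for some $c_1>0$. On the events above, (A.1) and $r\ge2$ give
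$$|E(x)|^2\le Ct(x)^{2r-2}\le Ch^{2r-4}V(x)/m.\tag{B.4}$$

Cover $X$ by grid squares $S$ of side $3K\Lambda h$, and put $V_S=|S|^{-1}\int_{S\cap X}V$. Jensen's inequality gives $\mathbb Ee^{c_1V_S}\le C$. Color the squares with four colors according to the parities of their indices. The value $V(x)$ depends only on points within $K\Lambda h$ of $x$, so the $V_S$ of one color are independent.

Fix a square $S_0$ and put $a_S=|S|/(\operatorname{dist}(S,S_0)+h)^2$. Then $a_S\le C$ and $\sum_Sa_S\le C\log m$. Choose $c_2>0$ with $c_2a_S\le c_1$ for all $S$. For each color, independence and Jensen's inequality give
$$\mathbb E\exp\Big(c_2\sum_Sa_SV_S\Big)\le\prod_SC^{c_2a_S/c_1}\le m^C.$$
By Markov's inequality and a union bound over the colors and $S_0$, all these sums are at most $C\log m$, with probability at least $1-m^{-2}$. With (B.4), the integral in (B.2) is at most $Ch^{2r-4}\log m/m=Ch^{2r-2}$. This proves the claim.

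By Hoeffding's inequality we may also assume that the mean of the $\bar x_j$ over $I_1$ is within $\rho/2$ of $\mu$. From now on we condition on a first half with these properties.

*Step 2: linearization.* Apply Lemma 3.2, and choose the parameter coordinates so that $u(x)=x+v(x)$. For large $m$ we have $|z_0-\mu|\le\rho$, and $Z=u(X)$ has diameter at most $2K$.

Extend $v|_X$ to $\mathbb R^d$ by composing it with the nearest-point projection onto $X$. The extension has Lipschitz constant $\sigma\le C\eta^{4/5}$. Thus $\mathrm{id}+v$ is a bijection of $\mathbb R^d$. Write its inverse as $\mathrm{id}-w$. Then $w$ is $2\sigma$-Lipschitz and $|w|\le C\eta$.

Let $z=u(x)$ with $x\in X$, let $b\in B(z_0,2\rho)$, and let $0<t\le1$. Then
$$(\mathrm{id}-w)(z+t(b-z))=x+t(b'-x),\qquad|b'-b|\le C\eta+2\sigma|b-z|\le\rho.$$
By (2), $b'\in X$, and so $z+t(b-z)\in Z$. Hence $Z$ is star-shaped with respect to $B(z_0,2\rho)$.

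At $\zeta=u(x)$ in the interior of $Z$ we have $\nabla w(\zeta)=\nabla v(x)(I+\nabla v(x))^{-1}$. Put $\mathcal E=E\circ u^{-1}$. By the identity in (A.2),
$$\operatorname{sym}\nabla w(\zeta)=\tfrac12\mathcal E(\zeta)+O(|\nabla v(x)|^2).$$
By (5), the remainder has $L^{2d}$ norm $O(\eta^2)$. By (B.1), $\Gamma(z,\cdot)$ is bounded in $L^{2d/(2d-1)}(Z)$. Replacing $\Gamma$ by $\Gamma_H$ in the main term costs at most $C\eta\int_{|\zeta|\le2\kappa H}|\zeta|^{1-d}d\zeta\le Ch^r$. Lemma 3.3 and Hölder's inequality therefore give, uniformly on $Z$,
$$w(z)=a+\Omega z+\frac12\int_ZF_z+O(h^r),\qquad F_z(\zeta)=\Gamma_H(z,\zeta)[\mathcal E(\zeta)],\tag{B.5}$$
where $\Omega$ is skew and $|\Omega|\le C\eta$.

*Step 3: boundary cubes do not contribute.* Suppose $z\in Z$ and $\Gamma_H(z,\zeta)\ne0$. By (7), $\zeta=z+t(b-z)$ for some $b\in B(z_0,\rho)$ and $0<t\le1$. The cutoff forces $t\ge\kappa H/2K$. Star-shapedness gives $B(\zeta,t\rho)\subset Z$, and $t\rho\ge\sqrt d\,H$. So the grid cube that contains $\zeta$ lies in $Z$.

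*Step 4: the quadrature error.* The points $z_j$, $j\in I_2$, are independent with density $q=(p/|\det\nabla u|)\circ u^{-1}$ on $Z$. This density is $C$-Lipschitz and at least $1/2K$. A cube $Q\subset Z$ thus has $\mathbb En_Q\ge mH^d/4K=24\log m$. There are at most $m$ such cubes. By Chernoff's bound, with probability at least $1-m^{-2}$ they all have $n_Q\ge mH^d/8K$, and then their weights satisfy $\alpha_j\le8K/m$.

Condition on the cube to which each $z_j$ belongs, on this event. The weights are now fixed. The points remain independent, and a point in $Q\subset Z$ has density $q/\int_Qq=H^{-d}(1+O(h))$.

Let $R(z)=\sum_{j\in I_2}\alpha_jF_z(z_j)$, which is the sum in (8). By Step 3 and (B.1),
$$\Big|\mathbb ER(z)-\int_ZF_z\Big|\le Ch\int_Z|F_z|\le Ch^r.$$
Recall that $1/m=h^d/\log m$. By (B.1) and (B.2),
$$|\alpha_jF_z(z_j)|\le\frac{C\eta h^{1-d}}m=\frac{Ch^r}{\log m},\qquad\sum_j\mathbb E|\alpha_jF_z(z_j)|^2\le\frac Cm\int_Z|F_z|^2\le\frac{Ch^{2r}}{\log m}.$$
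Bernstein's inequality, applied to each coordinate, gives
$$\mathbb P\big(|R(z)-\mathbb ER(z)|>th^r\big)\le2d\,m^{-ct}\qquad(t\ge1).$$
By (B.1) and $\sum_j\alpha_j\le C$, both $R(z)$ and $\int_ZF_z$ are $Cm$-Lipschitz in $z$. Take a net of $Z$ with mesh $m^{-r-1}$ and at most $Cm^{(r+1)d}$ points, and take $t$ to be a large constant. With probability at least $1-m^{-2}$ we obtain
$$\sup_{z\in Z}\Big|R(z)-\int_ZF_z\Big|\le Ch^r.\tag{B.6}$$

*Step 5: conclusion.* For $z=u(x)$ we have $z=x+w(z)$. By (B.5) and (B.6),
$$\hat g(f(x))=z-\tfrac12R(z)=x+a+\Omega z+O(h^r).$$
Since $|z|\le L$, $|z-x|\le C\eta$ and $|\Omega|\le C\eta$, the right side equals $e^\Omega x+a+O(h^r)$. The matrix $e^\Omega$ is orthogonal. The total failure probability is $O(m^{-2})$, which is at most $1/m$ for large $m$. □

## Appendix C. Proof of Theorem 3.6

Fix a smooth function $\chi$ that is supported in the interior of $B(0,1/2)$ and equals one on $B(0,1/4)$. Each map $g$ below is the identity outside the cube and satisfies $\|\nabla g-I\|_{r-1}\le C\gamma$. For a small constant $\gamma>0$ it is a diffeomorphism of the cube, and $f=g^{-1}$ is admissible.

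**(a)** Let $w$ be a smooth field supported in $(1/8,7/8)^d$, with $w(y)=y$ on $[1/4,3/4]^d$. Put
$$g(y)=y+\gamma\ell^{r-1}\Big[w(y)-\sum_l\chi\Big(\frac{y-\bar y_l}\ell\Big)\nabla w(\bar y_l)(y-\bar y_l)\Big].$$
The terms of the sum have disjoint supports, which gives the required norm bound. At every reference point $\nabla g=I$, so $g$ produces the same data as the identity. However,
$$|g(\bar y_i)-g(\bar y_j)|=(1+\gamma\ell^{r-1})|\bar y_i-\bar y_j|.$$
The two values of $k^0_{ij}$ thus differ by at least $c\ell^{r-1}$.

**(b)** Let $s(x)=x^2\chi(x)$, where $x^2$ is the second coordinate. Let $\Phi_t$ be the flow of the divergence-free field $(\partial_2s,-\partial_1s,0,\dots,0)$. It preserves volume and is the identity outside $B(0,1/2)$. For $|t|<1/8$ it is the translation by $te_1$ near $B(0,1/8)$, and $\|\Phi_t-\mathrm{id}\|_r\le C|t|$.

Put $\ell=h/2$ and $t=\gamma\ell^{r-1}$. Take $M\ge c\ell^{-d}$ disjoint cubes $Q_k\subset[1/3,2/3]^d$ with side $\ell$ and centers $c_k$. For $\sigma\in\{0,1\}^M$ define
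$$g_\sigma(y)=c_k+\ell\,\Phi_{\sigma_kt}\big((y-c_k)/\ell\big)\quad\text{on }Q_k,$$
and $g_\sigma(y)=y$ elsewhere. Choose $\sigma$ uniformly at random. Since $g_\sigma$ preserves volume, the $\bar y_j$ are uniform and independent of $\sigma$.

Call $Q_k$ *isolated* if it contains exactly one reference point and that point lies in $B(c_k,\ell/8)$. With $v_d=|B(0,1/8)|$, this has probability $P=mv_d\ell^d(1-\ell^d)^{m-1}$. Since $m\ell^d=2^{-d}\log m$, we have $P\ge m^{-1/3}$ for large $m$, and $MP\to\infty$. Two given cubes are both isolated with probability
$$m(m-1)v_d^2\ell^{2d}(1-2\ell^d)^{m-2}\le(1+o(1))P^2.$$
By Chebyshev's inequality, an isolated cube exists with probability $1-o(1)$.

Let $Q_k$ be the first isolated cube and $\bar y_i$ its point. Let $\bar y_j$ be the reference point nearest to $\bar y_i+\sqrt\varepsilon e_1$. With probability $1-o(1)$ it is within $Ch$ of that location. These choices do not depend on $\sigma$.

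Changing $\sigma_k$ leaves all the data unchanged, because $\Sigma_i=I$ for both values and $Q_k$ contains no other reference point. It moves $\bar x_i$ by $\pm\gamma\ell^re_1$ and fixes $\bar x_j$. If $C_0$ is large, then throughout this displacement
$$|\bar x_j-\bar x_i-\sqrt\varepsilon e_1|\le\sqrt\varepsilon/2,$$
and both points lie in $[1/4,3/4]^d$. The derivative of $k^0_{ij}$ with respect to $\bar x_i$ in the direction $e_1$ is therefore at least $c/\sqrt\varepsilon$. By volume preservation,
$$W^0_{ij}=\Big(\frac{\pi\varepsilon}2\Big)^{d/2}k^0_{ij}-\int_{\mathbb R^d\setminus X}e^{-(|x-\bar x_i|^2+|x-\bar x_j|^2)/\varepsilon}\,dx.$$
The last integral has derivative $O(e^{-c/\varepsilon})$. So both $k^0_{ij}$ and $\varepsilon^{-d/2}W^0_{ij}$ change by at least $ch^r/\sqrt\varepsilon$.

Given the data and the other entries of $\sigma$, the two values of $\sigma_k$ are equally likely. Any estimator therefore errs by at least half of this change with probability at least $1/2-o(1)$. Some fixed $\sigma$ gives probability at least $1/3$.

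For the last assertion, the same second-moment calculation with $P=(1-\ell^d)^m$ shows that some $Q_k$ is empty with probability $1-o(1)$. Changing $\sigma_k$ then affects no $\bar x_j$, $\bar y_j$ or $\Sigma_j$. Let $y'$ be the projection of $c_k$ on the face $y^1=0$. The distance $|g_\sigma(c_k)-g_\sigma(y')|$ changes by $\gamma\ell^r$. No map is within $\gamma\ell^r/5$ of both alternatives modulo rigid motions, and we conclude as before.

**(c)** Let $a$ be the center of the cube and $b=a+\sqrt\varepsilon e_1$. Put
$$g(y)=y+\gamma\chi(y-a)\,e_1\int_{a^1}^{y^1}(s-a^1)(b^1-s)\,ds.$$
Its derivatives are bounded independently of $\varepsilon$. We have $\nabla g(a)=\nabla g(b)=I$, while $|g(b)-g(a)|=\sqrt\varepsilon(1+\gamma\varepsilon/6)$. For the pair $a,b$, the map $g$ and the identity give the same input, and values of $k^0$ that differ by at least $c\varepsilon$. □

## Appendix D. Proof of Corollary 4.1

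Put $n=m\varepsilon^{d/2}$. Regularity gives $W^0_{ij}\asymp\varepsilon^{d/2}k^0_{ij}$ and $\sum_jk^0_{ij}\asymp\sum_j(k^0_{ij})^{1/2}\asymp n$. By (9), $\omega_i=\omega_i^0(1+O(\theta))$. Consequently
$$\tilde W^0_{ij}\asymp k^0_{ij}/n,\qquad|\tilde W_{ij}-\tilde W^0_{ij}|\le C\theta(k^0_{ij})^{1/2}/n,\qquad\Delta_{ii}=\Delta^0_{ii}(1+O(\theta)).$$

We claim that every vector $\varphi$ satisfies
$$\sum_{i,j}(k^0_{ij})^{1/2}(\varphi(i)-\varphi(j))^2\le C\sum_{i,j}k^0_{ij}(\varphi(i)-\varphi(j))^2.$$
For each pair $i,j$, at least $cn$ points $\bar x_l$ lie within $\sqrt\varepsilon$ of the midpoint. For these, $(k^0_{ij})^{1/2}\le e\min(k^0_{il},k^0_{lj})$. Average the inequality
$$(\varphi(i)-\varphi(j))^2\le2(\varphi(i)-\varphi(l))^2+2(\varphi(l)-\varphi(j))^2$$
over such $l$. A given pair $(i,l)$ arises only when $\bar x_j\in B(2\bar x_l-\bar x_i,2\sqrt\varepsilon)$, hence for at most $Cn$ values of $j$. The pairs $(l,j)$ are counted in the same way. This proves the claim.

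The forms $a(\varphi)=\frac12\sum\tilde W_{ij}(\varphi(i)-\varphi(j))^2$ and $b(\varphi)=\sum\Delta_{ii}\varphi(i)^2$ therefore satisfy $|a-a^0|\le C\theta a^0$ and $|b-b^0|\le C\theta b^0$. The min–max principle for $a/b$ gives the eigenvalue bound.

Now let $\lambda=\lambda_k>0$. Expand $\varphi_k=\sum_lc_l\varphi_l^0$ in a $b^0$-orthonormal eigenbasis, with $\sum c_l^2=1$. Put
$$\xi=\sum_{l\ne k}\operatorname{sign}(\lambda_l^0-\lambda)\,c_l\varphi_l^0,\qquad S=\sum_{l\ne k}(\lambda_l^0+\lambda)c_l^2.$$
The associated bilinear forms satisfy $a(\varphi_k,\xi)=\lambda b(\varphi_k,\xi)$, and $a^0(\varphi_k)\le C\lambda$. The form bounds thus give
$$\gamma_kS\le a^0(\varphi_k,\xi)-\lambda b^0(\varphi_k,\xi)\le C\theta\Big(\sqrt{\lambda a^0(\xi)}+\lambda\sqrt{b^0(\xi)}\Big)\le C\theta\sqrt{\lambda S}.$$
Hence $\sum_{l\ne k}c_l^2\le S/\lambda\le C\theta^2/\gamma_k^2$. □

## Appendix E. Proof of Proposition 4.3

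The unknowns are polynomials $P_j:\mathbb R^D\to\mathbb R^d$ of degree less than $r$. On each component we impose the linear constraints
$$|\partial^\beta P_j(\bar y_j)|\le L_1,\qquad|\partial^\beta(P_i-P_j)(\bar y_i)|\le L_1|\bar y_i-\bar y_j|^{r-|\beta|}\qquad(|\beta|<r).\tag{E.1}$$
Choose $L_1$ so that the Taylor polynomials of $RG_0$ satisfy (E.1) for every orthogonal $R$. By Whitney's extension theorem [17, Chapter VI], every solution of (E.1) is the family of Taylor polynomials of an explicit map $G$ with $\|G\|_r\le L$, where $L$ depends only on $L_1,d,D,r$.

Put $B_j=\nabla P_j(\bar y_j)\Sigma_j^{1/2}$ and $B_j^0=\nabla G_0(\bar y_j)\Sigma_j^{1/2}$. Then $E_j=B_jB_j^T-I$. Suppose we have matrices $B_j'$ with
$$|B_j'-RB_j^0|\le\delta\quad\text{for all $j$ and one orthogonal }R.\tag{E.2}$$
Add to (E.1) the linear constraints that the entries of $B_j-B_j'$ have modulus at most $\delta$, and that the entries of
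$$B_jB_j'^T+B_j'B_j^T-B_j'B_j'^T-I=E_j-(B_j-B_j')(B_j-B_j')^T$$
have modulus at most $\delta^2$. The map $RG_0$ is feasible, and every solution has $|E_j|\le C\delta^2$.

Put $\eta=\ell^{r-1}$. Any matrix $M$ with $D$ columns satisfies $|M\Sigma_j^{1/2}|=|MJ(\bar x_j)|$. Lemma 3.2 therefore gives an orthogonal $R'$ with
$$|B_j-R'B_j^0|=|\nabla u(\bar x_j)-R'|\le C(\delta^2+\eta)^{4/5}\le\max(\delta^{3/2},\eta^{3/4}),$$
provided that $\ell$ is small and $\delta$ is at most a small constant $\delta_0$. So the new matrices satisfy (E.2) with this new value of $\delta$. After $O(\log\log(1/\ell))$ steps we reach $\delta=\eta^{3/4}$. One more step gives $|E_j|\le C\eta^{3/2}$.

It remains to start the iteration. The function $\nabla G_0$ is bounded and Lipschitz on $B(\bar y_1,K^2)\supset Y$. Such functions have a finite $\delta_0/K$-net in the sup norm, consisting of step functions on a fixed grid, and its size does not depend on $m$. Run the iteration from $B_j'=M(\bar y_j)\Sigma_j^{1/2}$ for each element $M$ of the net. At least one start satisfies (E.2) with $\delta=\delta_0$. Keep any run whose final residuals meet the tolerance. □
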